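\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\UM}{\mathrm{UMPU}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\DE}{\mathrm{dens}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title[Partial coincidence of two-sided p-values]{Partial coincidence of
two-sided p-values in natural exponential families: almost sure disagreement
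and tests of a single level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the equal-tail (ET), density-ordered, UMPU and likelihood-ratio
(LR) $p$-values in a continuous steep natural exponential family (NEF).
Existing characterizations assume that two of them agree for every null
parameter and at every level. We show that far less is needed. In a
non-Gaussian NEF, for all but countably many nulls, the ET $p$-value differs
almost surely from the UMPU and LR $p$-values, and the UMPU $p$-value differs
almost surely from the density-ordered one. The same holds for UMPU and LR
outside the normal, gamma and inverse-Gaussian families. For all six pairs,
agreement of the tests on a set of levels with an accumulation point in
$(0,1)$ forces the family to be Gaussian, or one of these three in the
UMPU--LR case.

We then fix a single level. If the UMPU, density-ordered and LR tests of that
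level agree for every null, the family is Gaussian. Two tests are in general
not enough: for each pair other than density--LR, and for a dense set of
levels, we construct a non-Gaussian log-concave NEF on the whole line in
which the two tests agree for every null.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A two-sided $p$-value requires a rule for comparing an observation in the
left tail with one in the right tail. Under an asymmetric null law several
rules are in use; see Gibbons and Pratt \cite{GP} and Kulinskaya \cite{Ku}.
In a continuous natural exponential family (NEF) the four standard rules match
tail probabilities, null densities, critical points of the uniformly most
powerful unbiased (UMPU) tests, or likelihood ratios. In the Gaussian family
they give the same answer. This paper asks how much agreement between them is
possible in any other family.

Two earlier works treat complete agreement, meaning agreement for every null
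and at every level. Bar-Lev, Bshouty and Letac \cite{BBL} proved that the UMPU
and likelihood-ratio (LR) tests agree completely only in the normal, gamma and
inverse-Gaussian families. Bar-Lev and Hoessly \cite{BH}, whose framework we
adopt, proved that complete agreement of any two of the equal-tail (ET),
density-ordered and UMPU $p$-values characterizes the Gaussian family. For
ET--LR they showed that the variance function must satisfy $(V^{2/3})'''=0$,
and they settled the power-variance case. They also treated ET--LR and
density--LR along unbounded sequences of sample sizes, the latter under an
Edgeworth hypothesis, and asked for a classification of these two pairs for
one observation.

The ET--LR analysis in \cite{BH} takes place at the null mean, where the
$p$-values equal one, and is tied to the mean--median conjecture of Letac,
Mattner and Piccioni \cite{LMP}. It gives no information if the $p$-values are
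only known to agree when they are below $0.05$, say. Our arguments work at an
arbitrary level and do not pass through that conjecture. The closest result we
know for a single level is due to Piccioni, Ko\l odziejek and Letac
\cite{PKL}: if the quantile of one fixed order always equals the natural
parameter, the NEF is Gaussian. There the position of the quantile is
prescribed and the problem is linear in the generating measure. Here the
critical points are unknown.

There are four contributions. First, for ET--UMPU, ET--LR, UMPU--density and
UMPU--LR, agreement with positive probability at uncountably many nulls
already forces the family to be Gaussian, or normal, gamma or inverse Gaussian
for the last pair (Theorem~\ref{thm:local}). Infinitely many nulls do not
suffice, and the statement is false for the other two pairs. Second, for all
six pairs it is enough that the tests agree for every null on a set of levels
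with an accumulation point in $(0,1)$ (Theorem~\ref{thm:six}). The two
classifications requested in \cite{BH} are special cases. Third, agreement of
the UMPU, density-ordered and LR tests at one arbitrary level characterizes
the Gaussian family (Theorem~\ref{thm:three}), whereas
\cite[Corollary~3.6]{BH} assumes four tests and all levels. Fourth, for five
of the six pairs one level is not enough (Theorem~\ref{thm:examples}). In
particular, neither the theorem of \cite{BBL} nor any part of
\cite[Corollary~3.4]{BH} extends to an arbitrary single level.

Section~2 sets up the notation. Section~3 proves the characterizations, and
Section~4 constructs the examples. Section~5 lists what remains open.
Appendix~A contains a maximum-principle argument, and Appendix~B contains two
calculations needed for the examples.

\section{Definitions and preliminaries}

\subsection{Natural exponential families}

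Let $\mu$ be a positive measure on $\R$, let
$k(\theta)=\log\int e^{\theta x}\mu(dx)$, and suppose that the interior
$\Theta$ of $\{k<\infty\}$ is nonempty. The NEF consists of the laws
$P_\theta(dx)=e^{\theta x-k(\theta)}\mu(dx)$, $\theta\in\Theta$. We write
$m=k'(\theta)$, $\psi=(k')^{-1}$ and $V=1/\psi'$. The variance function $V$,
with its domain, determines the NEF. The NEF is \emph{Gaussian} if $V$ is
constant. The gamma and inverse-Gaussian families are understood up to affine
transformation. We use the two assumptions of \cite{BH}.

\begin{assumption}\label{ass:main}
We have $\mu(dx)=h(x)\,dx$, where $h$ is positive and $C^2$ on an open
interval $S$ and vanishes elsewhere. The family is steep: $k'(\Theta)=S$.
\end{assumption}

Let $f=f_\theta$ and $F=F_\theta$ be the density and distribution function of
$P_\theta$.

\begin{assumption}\label{ass:mode}
Each $f_\theta$ tends to zero at both ends of $S$, and $f_\theta'$ is positive
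to the left and negative to the right of a single point.
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Assumption~\ref{ass:mode} is
added whenever density ordering is involved. Put $W=-\log h$ and, for
$x,y\in S$,
\begin{gather*}
k^*(x)=x\psi(x)-k(\psi(x)),\qquad D_\theta(x)=k^*(x)-\theta x+k(\theta),\\
D(x,y)=D_{\psi(y)}(x)=k^*(x)-k^*(y)-\psi(y)(x-y).
\end{gather*}
The function $k^*$ is real analytic, with $(k^*)'=\psi$ and $(k^*)''=1/V$. The
likelihood ratio is $e^{-D_\theta}$, and
\begin{equation}\label{eq:envelope}
f_\theta=g\,e^{-D_\theta},\qquad\text{where }g(x)=f_{\psi(x)}(x).
\end{equation}
We call $g=\sup_\theta f_\theta$ the \emph{envelope} and put $u=\log g$.

The function $D_\theta$ tends to infinity at both ends of $S$. At an infinite
end this follows from strict convexity. At a finite end $x_0$ we have
$\liminf_{x\to x_0}k^*(x)\ge-\log\int e^{\theta(x-x_0)}\mu(dx)$ for every
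$\theta\in\Theta$, and the right side is unbounded because $\mu$ has no atom
at $x_0$.

\subsection{Acceptance intervals and coincidence sets}

For $a<b$ in $S$ define
\begin{align*}
\delta_{\ET}&=F(a)+F(b)-1, & \delta_{\DE}&=1/f(b)-1/f(a),\\
\delta_{\UM}&=\int_a^b(x-m)f(x)\,dx, & \delta_{\LR}&=D_\theta(b)-D_\theta(a).
\end{align*}
The level-$\alpha$ test of type $i$ for the null $\theta$ accepts on the
unique interval $I_i(\theta,\alpha)=(a,b)$ with
\begin{equation}\label{eq:interval}
F(b)-F(a)=1-\alpha,\qquad\delta_i(\theta,a,b)=0;
\end{equation}
see \cite[Section~4.2]{LR} and \cite[Section~2 and Proposition~A.3]{BH}. The
$p$-value $p_{i,\theta}$ equals $\alpha$ exactly at the two endpoints, and it
is uniformly distributed under $P_\theta$. Subscripts $\theta,\alpha$ on $a$
and $b$ denote partial derivatives. We abbreviate
\[
L=b-a,\quad A=\theta-\psi(a),\quad B=\psi(b)-\theta,\quad
Q_-=f(a)a_\theta,\quad Q_+=f(b)b_\theta .
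\]

\begin{lemma}\label{lem:ends}
For each of the four tests, $a_\alpha>0>b_\alpha$. For ET, UMPU and LR, the
endpoints are $C^{n+1}$ near $(\theta,\alpha)$ if $h$ is $C^n$ near $a$ and
$b$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item for ET, $f(a)a_\alpha=-f(b)b_\alpha=\frac12$, and
\[
Q_-=\int_{-\infty}^a(m-x)f\,dx>0,\qquad Q_+=\int_b^\infty(x-m)f\,dx>0;
\]
\item for UMPU, $f(a)a_\alpha=(b-m)/L$, $f(b)b_\alpha=-(m-a)/L$, and
\[
Q_-=Q_+=\frac1L\int_a^b\{V(m)-(x-m)^2\}f\,dx>0;
\]
\item for ET and LR, $(\theta,\alpha)\mapsto(a,b)$ is a local diffeomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
At a zero of $\delta_i$, both $\partial_a\delta_i$ and $\partial_b\delta_i$
are positive. The implicit function theorem applied to \eqref{eq:interval}
gives the smoothness, the signs of $a_\alpha$ and $b_\alpha$, and the
formulas. In (ii), the variable $Y=1-\alpha-\mathbf 1\{a<X<b\}$ is orthogonal
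to $1$ and $X$. Hence
\[
LQ_\pm=\E_\theta\{Y(X-m)^2\}=\E_\theta\{Y(X-a)(X-b)\}>0 .
\]
For ET, (iii) follows from the signs of the four derivatives. For LR it
follows because $\alpha$ is given by \eqref{eq:interval} and $\theta$ by
\begin{equation}\label{eq:chord}
\theta=\frac{k^*(b)-k^*(a)}{b-a}.\qedhere
\end{equation}
\end{proof}

The \emph{coincidence set} of two tests at the null $\theta$ is
\[
\cC_{ij}(\theta)=\{\alpha\in(0,1):I_i(\theta,\alpha)=I_j(\theta,\alpha)\}.
\]
It is closed in $(0,1)$. We write $|\cdot|$ for Lebesgue measure.

\begin{lemma}\label{lem:prob}
$P_\theta\{p_{i,\theta}(X)=p_{j,\theta}(X)\}=|\cC_{ij}(\theta)|$.
\end{lemma}

\begin{proof}
Two intervals of equal probability coincide if they share their left endpoint
or their right endpoint. By monotonicity in $\alpha$, the left endpoint of one
test is the right endpoint of the other for at most two levels. So, up to a
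null set, $\{p_i=p_j\}=\{p_i\in\cC_{ij}(\theta)\}$, and $p_i$ is uniform.
\end{proof}

\section{Coincidence on small sets of nulls and levels}

\subsection{Local coincidence and almost sure disagreement}

\begin{theorem}[Local coincidence]\label{thm:local}
Let $\{i,j\}$ be one of the pairs ET--UMPU, ET--LR, UMPU--density and
UMPU--LR. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $P_\theta\{p_{i,\theta}(X)=p_{j,\theta}(X)\}>0$ for uncountably many
$\theta$.
\item Some $\alpha_0\in(0,1)$ is an accumulation point of $\cC_{ij}(\theta)$
for every $\theta$ in a nonempty open interval $J\subset\Theta$.
\item $p_{i,\theta}=p_{j,\theta}$ on $S$ for every $\theta\in\Theta$.
\item The NEF is Gaussian or, in the case of UMPU--LR, it is Gaussian, gamma
or inverse Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
For UMPU--LR, the equivalence of (iii) and (iv) is the theorem of \cite{BBL};
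see \cite[Theorem~3.5]{BH}. For the other pairs, (iv) implies (iii) by
symmetry. Clearly (iii) implies (i) and (ii). We assume (i) or (ii) and prove
(iv).

\smallskip
\emph{Stage 1: a set on which identities can be differentiated.}
Under (ii), let $K=J\times\{\alpha_0\}$.

Under (i), write $E_\theta=\cC_{ij}(\theta)$. By Lemma~\ref{lem:prob}, the
pairs $(\theta,\mathbf 1_{E_\theta})$ with $|E_\theta|>0$ form an uncountable
subset of the separable space $\R\times L^1(0,1)$. This set therefore has a
nonempty countable subset without isolated points. Let $T$ be the
corresponding set of nulls. For $\theta\in T$ choose
$\theta_n\in T\setminus\{\theta\}$ with $\theta_n\to\theta$ and
$\sum_n|E_\theta\setminus E_{\theta_n}|<\infty$. Almost every
$\alpha\in E_\theta$ is a density point of $E_\theta$ and, by Borel--Cantelli,
lies in $E_{\theta_n}$ for all large $n$. Let $N$ be the union over
$\theta\in T$ of the exceptional null sets, and put
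\[
K=\{(\theta,\alpha):\theta\in T,\ \alpha\in E_\theta\setminus N\}.
\]
Each point of $K$ is a limit of other points of $K$ in each of the two
coordinate directions.

In both cases $K$ is nonempty and the two tests agree on $K$. Every
$(\theta,\alpha)\in K$ is a limit of other points $(\theta',\alpha)\in K$, and
$\alpha$ is an accumulation point of $\cC_{ij}(\theta)$.

\smallskip
\emph{Stage 2: first-order identities.}
For ET--UMPU, let $a,b$ be the ET endpoints and let $\delta(\theta,\alpha)$ be
$\delta_{\UM}$ evaluated at them. Lemma~\ref{lem:ends} gives
\[
\delta_\alpha=m-\frac{a+b}2,\qquad
\delta_{\alpha\alpha}=\frac1{4f(b)}-\frac1{4f(a)}.
\]
For ET--LR and UMPU--LR, let $a,b$ be the LR endpoints, let $i$ be the other
test, and let $\delta(\theta,\alpha)$ be $\delta_i$ evaluated at them. For
these three pairs set
\begin{equation}\label{eq:Psi}
\Psi=w(b)-w(a)-\Lambda(a,b),
\end{equation}
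where
\[
\begin{array}{lll}
\text{ET--UMPU:}&w=W,&\Lambda=(b-a)\,\psi\bigl(\frac{a+b}2\bigr),\\[3pt]
\text{ET--LR:}&w=u,&\Lambda=\log(B/A),\\[3pt]
\text{UMPU--LR:}&w=u,&\Lambda=\log\dfrac{B(m-a)}{A(b-m)}.
\end{array}
\]
In the last two lines $\theta$ and $m=k'(\theta)$ are expressed through
$(a,b)$ by \eqref{eq:chord}. In each line $\Lambda$ is real analytic on the
convex set $\{(a,b)\in S^2:a<b\}$ and tends to zero as $b\downarrow a$. For
ET--UMPU and for the LR pairs, respectively,
\begin{equation}\label{eq:Psidelta}
\Psi=\log\{1+4f(a)\delta_{\alpha\alpha}\}+L\{\psi(m)-\psi(m-\delta_\alpha)\},
\qquad
\Psi=\log\Bigl(1-\frac{\delta_\alpha}{a_\alpha\,\partial_a\delta_i}\Bigr).
\end{equation}
The second formula uses $b_\alpha=-(A/B)a_\alpha$ and $f(b)/f(a)=g(b)/g(a)$.

At a point of $K$, the $C^3$ function $\alpha\mapsto\delta$ has a nonisolated
zero, so its first three derivatives vanish. Hence $\Psi=\Psi_\alpha=0$ on
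$K$, and then $\Psi_\theta=0$ on $K$. By Lemma~\ref{lem:ends}(iii),
\begin{equation}\label{eq:first}
w'(a)=-\partial_a\Lambda(a,b),\qquad w'(b)=\partial_b\Lambda(a,b)
\qquad\text{on }K.
\end{equation}

For UMPU--density, let $a,b$ be the UMPU endpoints and put
\[
\Psi=\log f(a)-\log f(b),\qquad\ell_-=m-a,\qquad\ell_+=b-m,\qquad r=a_\theta>0.
\]
Again $\Psi=\Psi_\alpha=\Psi_\theta=0$ on $K$. By Lemma~\ref{lem:ends}(ii),
these equations give successively
\[
b_\theta=r,\qquad\{\theta-W'(a)\}\ell_+=\{W'(b)-\theta\}\ell_-,\qquad
\{W'(b)-W'(a)\}r=L.
\]
Therefore
\begin{equation}\label{eq:firstUD}
W'(a)=\theta-\ell_-/r,\qquad W'(b)=\theta+\ell_+/r\qquad\text{on }K.
\end{equation}

\smallskip
\emph{Stage 3: higher derivatives.}
Under (i), write $G_1\equiv G_2$ if $G_1=G_2$ on $K$. By the construction of
$K$, such a relation between $C^1$ functions can be differentiated in $\theta$
and in $\alpha$.

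Under (ii), we first show that $h$ is $C^\infty$ on $a(K)\cup b(K)$. On $K$
the endpoints are those of an ET or a UMPU test, so they have positive
derivatives along $J$. In particular $a(K)$ and $b(K)$ are open. If $h$ is
$C^n$ there, the endpoints are $C^{n+1}$, and \eqref{eq:first} or
\eqref{eq:firstUD} shows that $h$ is $C^{n+1}$ there. Thus all the functions
in Stage~2 are smooth near $K$. In this case write $G_1\equiv G_2$ if
$G_1-G_2$ and all its partial derivatives vanish on $K$. This relation can
also be differentiated. A smooth function that vanishes wherever the two tests
agree is $\equiv0$: its $\alpha$-derivatives of all orders vanish on $K$, and
these identities can be differentiated along $J$. With \eqref{eq:Psidelta}
this gives $\Psi\equiv0$.

In both cases, then, $\Psi\equiv0$, and the identities on $K$ derived from it
in Stage~2 hold in the sense of $\equiv$.

\smallskip
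\emph{Stage 4: the three pairs without density ordering.}
Applying $\partial_a\partial_b$ to \eqref{eq:Psi} gives
$\partial_a\partial_b\Lambda\equiv0$. This relation can be differentiated
indefinitely in $a$ and $b$. So the analytic function
$\partial_a\partial_b\Lambda$ has zero Taylor series at a point, and it
vanishes identically. As $\Lambda$ tends to zero on the diagonal, there is a
real analytic $v$ on $S$ with
\begin{equation}\label{eq:split}
\Lambda(x,y)=v(y)-v(x)\qquad\text{for all }x<y\text{ in }S.
\end{equation}
By \eqref{eq:first}, $w'=v'$ on $a(K)$, a set with an accumulation point
in $S$.

\emph{ET--UMPU.} Here
$\partial_a\partial_b\Lambda=\frac14(b-a)\psi''(\frac{a+b}2)$. So $\psi''=0$
and the NEF is Gaussian.

\emph{ET--LR.} We have $LA=D(b,a)$ and $LB=D(a,b)$. Thus \eqref{eq:split} says
that the kernel $e^{-v(y)}D(x,y)$ is symmetric. As a function of $x$, it is a
linear combination of the linearly independent components of
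$\mathbf e(x)=(1,x,k^*(x))^\top$. By symmetry it equals
$\mathbf e(x)^\top M\mathbf e(y)$ for a constant symmetric matrix $M$.
Comparing coefficients of $k^*(x)$, and then setting $x=y$, we obtain
\[
e^{-v(y)}=M_{13}+M_{23}y+M_{33}k^*(y),\qquad
\mathbf e(y)^\top M\mathbf e(y)=0.
\]
Consequently
\[
e^{-2v(y)}=(M_{13}+M_{23}y)^2-M_{33}(M_{11}+2M_{12}y+M_{22}y^2).
\]
Taylor's formula gives
$D(x,x+\varepsilon)/D(x+\varepsilon,x)
=1+\varepsilon\psi''(x)/(3\psi'(x))+O(\varepsilon^2)$.
Hence $e^v\propto V^{-1/3}$, and $V^{2/3}$ is a polynomial of degree at most
two. This recovers the restriction of \cite[Theorem~3.8]{BH} under our weaker
hypothesis.

At a finite end of $S$ the polynomial must have a double zero, since otherwise
$(k^*)''=1/V$ would keep $k^*$ bounded there. So if the NEF is not Gaussian,
then after an affine transformation, for some $c>0$,
\[
V(x)=x^3/c\ \text{ on }(0,\infty)\qquad\text{or}\qquad
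V(x)=(1+x^2)^{3/2}/c\ \text{ on }\R.
\]
These are the inverse-Gaussian and normal inverse-Gaussian \cite{BN} families.
Their densities are analytic, so $u'=v'$ everywhere and $gV^{1/3}$ is
constant. We exclude this as in \cite[Remarks~3.10 and~3.13]{BH}. In the first
family $gV^{1/3}\propto x^{-1/2}$. In the second, with $\rho=\sqrt{1+x^2}$ and
$K_1$ the modified Bessel function, $gV^{1/3}\propto e^{c\rho}K_1(c\rho)$,
which tends to zero at infinity.

\emph{UMPU--LR.} Fix $d>0$ and let $[a,b]=\{D_\theta\le d\}$. At fixed $d$ we
have $da/d\theta=(m-a)/A$ and $db/d\theta=(b-m)/B$. Thus \eqref{eq:split} says
that
\[
\Gamma(d)=\int_{\{D_\theta\le d\}}e^{v(x)}\,dx
\]
does not depend on $\theta$. If $y$ lies between $m$ and $x$, then
\[
D_\theta(x)-D_\theta(y)=D(x,y)+(\psi(y)-\theta)(x-y)\ge D(x,y).
\]
So for $n\ge1$ each of the two components of $\{n\le D_\theta\le n+1\}$ lies
in $\{D_{\psi(y)}\le1\}$, where $y$ is its inner endpoint. This gives
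$\Gamma(n)\le2n\Gamma(1)$. Therefore $c=\int_Se^{v-D_\theta}dx$ is finite and
independent of $\theta$; that is,
\[
\int_Se^{\theta x}e^{v(x)-k^*(x)}\,dx=c\,e^{k(\theta)},\qquad\theta\in\Theta.
\]
Uniqueness of Laplace transforms gives $g=e^v/c$. Hence $\Psi=0$, and so
$\delta_\alpha=0$, for all $(\theta,\alpha)$. Since $\delta\to0$ as
$\alpha\to1$, we get $\delta=0$ everywhere. This is (iii), and (iv) follows
from \cite{BBL}.

\smallskip
\emph{Stage 5: UMPU--density.}
Write $V=k''(\theta)$ and consider the operator
$Z=-f_\theta(a)\,\partial_\alpha$. By Lemma~\ref{lem:ends}(ii),
\[
Z\ell_-=-Za=\ell_+/L,\qquad Z\ell_+\equiv\ell_-/L,\qquad ZL\equiv1.
\]
Also $\partial_\theta L\equiv0$ and
$\partial_\theta\ell_+\equiv r-V=-\partial_\theta\ell_-$. By
\eqref{eq:firstUD}, the total derivative of $\log f_\theta(a)$ in $\theta$ is
$-\ell_-+\{\theta-W'(a)\}r\equiv0$. Hence
$Z\partial_\theta G\equiv\partial_\theta ZG$ for every $C^2$ function $G$.
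Taking $G=a$, and then $G=r$, gives
\begin{equation}\label{eq:Zr}
Zr\equiv-\frac{r-V}L,\qquad Z(Lr_\theta)\equiv k'''(\theta).
\end{equation}
Apply $\partial_\theta$ and $Z$ to the first identity in \eqref{eq:firstUD}.
The results are
\[
rW''(a)\equiv1+\frac{r-V}r+\frac{\ell_-r_\theta}{r^2},\qquad
rW''(a)\equiv1+\frac{\ell_-}{\ell_+}\,\frac{r-V}r.
\]
Thus $r_\theta\equiv r(r-V)(\ell_--\ell_+)/(\ell_-\ell_+)$. Put
$c_1=\ell_+^2-\ell_-^2$ and $c_2=L(r-V)$. Then $Zc_1\equiv Zc_2\equiv0$ and
$L^4-c_1^2=4L^2\ell_-\ell_+>0$, and the last relation becomes
\[
Lr_\theta\equiv R(L;c_1,c_2,V):=-\frac{4c_1c_2(VL+c_2)}{L^4-c_1^2}.
\]
Applying $Z$ repeatedly and using \eqref{eq:Zr}, we find
$\partial_LR\equiv k'''(\theta)$ and $\partial_L^nR\equiv0$ for $n\ge2$. At a
point of $K$, the rational function $R(\,\cdot\,;c_1,c_2,V)$ is therefore
affine. It tends to zero at infinity, so it is zero, and $k'''(\theta)=0$. The
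nulls occurring in $K$ have an accumulation point in $\Theta$. By analyticity
$k'''=0$, and the NEF is Gaussian.
\end{proof}

\subsection{A sequence of levels: all six pairs}

\begin{theorem}[Accumulating levels]\label{thm:six}
Let $i,j$ be any two of the four tests. Suppose that the set
\[
\{\alpha\in(0,1):I_i(\theta,\alpha)=I_j(\theta,\alpha)
\text{ for every }\theta\in\Theta\}
\]
has an accumulation point $\alpha_0\in(0,1)$. Then the NEF is Gaussian or, in
the case of UMPU--LR, it is Gaussian, gamma or inverse Gaussian.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:local} covers four pairs. For the other two, all quantities
are evaluated at $\alpha_0$.

\emph{ET--density.} Let $a,b$ be the ET endpoints. The function $f(a)-f(b)$
and its first two $\alpha$-derivatives vanish. By Lemma~\ref{lem:ends}(i),
for every $\theta$,
\[
W(b)-W(a)=\theta L,\qquad W'(a)+W'(b)=2\theta,\qquad W''(a)=W''(b)=:\kappa.
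\]
Differentiating the first two identities in $\theta$ gives
\[
\tfrac12\{W'(b)-W'(a)\}(a_\theta+b_\theta)=L,\qquad
\kappa(a_\theta+b_\theta)=2.
\]
So $\kappa>0$ and $W'(b)-W'(a)=\kappa L$. This shows that $\kappa$ is $C^1$ in
$\theta$, and one more differentiation gives $\kappa_\theta L=0$. Thus $W$ is
a quadratic polynomial on each of the intervals $a(\Theta)$ and $b(\Theta)$.
The formulas for $W'(b)-W'(a)$ and $W(b)-W(a)$ show that it is the same
polynomial $W_0$ on both. Let $h_0=e^{-W_0}$ on $\R$.

Since $W_0'((a+b)/2)=\theta$, the function $e^{\theta x}h_0(x)$ has equal
tails beyond $a$ and $b$, as does $e^{\theta x}h(x)$. Subtract, and use
$h=h_0$ on $a(\Theta)\cup b(\Theta)$ to fix the limits of integration. For all
$\theta,\theta_0\in\Theta$ we get
\[
\int_{-\infty}^{a(\theta_0)}e^{\theta x}(h-h_0)\,dx
=\int_{b(\theta_0)}^\infty e^{\theta x}(h-h_0)\,dx.
\]
Two signed measures with disjoint supports and the same Laplace transform are
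zero; the same device appears in \cite[Lemma~2]{LMP}. So $h=h_0$ almost
everywhere outside $[a(\theta_0),b(\theta_0)]$, and $S=\Theta=\R$. Letting
$\theta_0\to\infty$, so that $a(\theta_0)\to\infty$, gives $h=h_0$.

\emph{Density--LR.} Let $a,b$ be the LR endpoints. The function
$u(b)-u(a)=\log\{f(b)/f(a)\}$ and both its first derivatives vanish on
$\Theta\times\{\alpha_0\}$. By Lemma~\ref{lem:ends}(iii), $u'=0$ on
$a(\Theta)\cup b(\Theta)$. Since $a<m<b$, the function $u$ is constant near
each end of $S$, and hence bounded. Lemma~\ref{lem:bounded} gives $S=\R$ and
the bounds \eqref{eq:quadratic}. The inequality
\[
\alpha_0\le(\sup g)\,e^{-D_\theta(a)/2}\int_\R e^{-D_\theta/2}\,dx
\]
now shows that $D_\theta(a)$, and with it $m-a$, is bounded. Thus
$a(\Theta)=\R$ and $g$ is constant. By Proposition~\ref{prop:periodic}, every
positive number is a period of $(k^*)''$. So $V$ is constant.
\end{proof}

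\subsection{Three tests at a single level}

\begin{theorem}[Single-level characterization]\label{thm:three}
Fix any $\alpha\in(0,1)$. The UMPU, density-ordered and LR tests of level
$\alpha$ coincide for every $\theta\in\Theta$ if and only if the NEF is
Gaussian.
\end{theorem}

\begin{proof}
Only necessity needs proof. Let $(a,b)$ be the common acceptance interval.
From $Q_-=Q_+$ and $f(a)=f(b)$ we get $a_\theta=b_\theta$, so its length $L$
does not depend on $\theta$. From $D_\theta(a)=D_\theta(b)$ and
\eqref{eq:envelope} we get $g(a+L)=g(a)$. As $m-L<a<m$, the continuous
function $a$ takes every value $x$ for which $x$ and $x+L$ belong to $S$.
Hence $g$ is the restriction to $S$ of a positive continuous function of
period $L$.

By Lemma~\ref{lem:bounded} and Proposition~\ref{prop:periodic}, $S=\R$ and
\[
W(x+L)-W(x)=k^*(x+L)-k^*(x)
\]
is affine in $x$. Its slope is positive because $k^*$ is strictly convex. So
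$W$ is the sum of a convex quadratic and an $L$-periodic function. After
rescaling $x$ and translating $\theta$ we may write $h=\phi G$, where $\phi$
is the standard normal density and $G$ has period $L=2z$.

Now $f_\theta(x)\propto\phi(x-\theta)G(x)$, and $f(a)=f(a+2z)$ gives
$a=\theta-z$. The size condition has become linear in $G$:
\[
\int_{|t|>z}G(\theta+t)\phi(t)\,dt=\alpha\int_\R G(\theta+t)\phi(t)\,dt,
\qquad\theta\in\R.
\]
Let $G_n$ be the Fourier coefficient of $G$ at the frequency
$\omega_n=n\pi/z$, and put
\[
H(\omega)=\phi(z)\int_\R\cos(\omega t)e^{-z|t|-t^2/2}\,dt.
\]
Then $G_n\{(-1)^nH(\omega_n)-\alpha e^{-\omega_n^2/2}\}=0$. The case $n=0$
gives $\alpha=H(0)$. If $Y$ is a Cauchy variable of scale $z$, then
$e^{-z|t|}=\E\cos(Yt)$. Hence, for $\omega\ne0$,
\[
H(\omega)=\sqrt{2\pi}\,\phi(z)\,e^{-\omega^2/2}\,
\E\{e^{-Y^2/2}\cosh(\omega Y)\}>e^{-\omega^2/2}H(0).
\]
So $G_n=0$ for $n\ne0$, and $G$ is constant.
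\end{proof}

\begin{remark}[Samples]
Fix $n$, and suppose that the convolution power $\mu^{*n}$ satisfies our
assumptions. Theorems~\ref{thm:local}--\ref{thm:three} then apply to the tests
based on $X_1+\dots+X_n$. The variance function of the sum is $nV(\cdot/n)$,
so the conclusions pass to the original family, as in
\cite[Proposition~4.3]{BH}. Neither a sequence of sample sizes nor an
Edgeworth expansion is needed.
\end{remark}

\section{Non-Gaussian examples}

\subsection{Two tests at a single level}

\begin{theorem}[One level is not enough]\label{thm:examples}
Let $\{i,j\}$ be any pair of tests other than density--LR. There is a dense
set of $\alpha\in(0,1)$ for each of which some NEF has the following
properties.
\begin{enumerate}[label=(\roman*)]
\item Its generating density $h$ is a normal density multiplied by a
nonconstant positive periodic $C^2$ function, and $\sup(\log h)''<0$.
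\item $I_i(\theta,\alpha)=I_j(\theta,\alpha)$ for every $\theta\in\R$.
\end{enumerate}
In particular, this NEF satisfies Assumptions~\ref{ass:main}
and~\ref{ass:mode} and is not Gaussian, gamma or inverse Gaussian.
\end{theorem}

The examples bifurcate from the Gaussian family. We use the following
consequence of Crandall and Rabinowitz \cite[Theorem~1.7]{CR}. Let $\cX,\cY$
be Banach spaces, and let $\cH$ be a $C^2$ map from a neighbourhood of
$(0,z_*)\in\cX\times\R$ to $\cY$ with $\cH(0,z)=0$. Suppose that
$D_v\cH(0,z_*)$ has a one-dimensional kernel $\R v_0$, and a range of
codimension one that does not contain $\partial_zD_v\cH(0,z_*)v_0$. Then $\cH$
has zeros $(v,z)$ with $v\ne0$ arbitrarily close to $(0,z_*)$.

The map from the left to the right critical point is a circle map, and small
divisors arise. We handle them with an idea that goes back to Herman
\cite{He}: for a rotation number of constant type a difference equation loses
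only one Sobolev derivative, and differentiating the equations can compensate
for this loss.

Order the pair so that $i\in\{\ET,\UM\}$, and let $\delta(\theta,\alpha)$ be
$\delta_j$ evaluated on $I_i(\theta,\alpha)$. The two tests agree exactly
where $\delta=0$. Attach to the pair an integer $l$, a sign $\varsigma$ and
two functions $s,c$:
\[
\begin{array}{l|cccc}
(i,j)&l&\varsigma&s&c(z)\\\hline
(\ET,\DE),\ (\UM,\DE)&0&-&\sin&z^2\\
(\ET,\LR)&1&+&\cos&z^2\\
(\UM,\LR)&1&+&\cos&z^2-1\\
(\ET,\UM)&2&-&\sin&2z^2
\end{array}
\]
For $\lambda,z>0$ put $\sigma=\lambda/z$ and $\alpha_z=2\int_z^\infty\phi$,
and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $h=\phi_\sigma$, all
acceptance intervals of level $\alpha_z$ have half-length $\lambda$. The next
two lemmas are proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:symbol}
There is a smooth function $N(\nu,z)$, depending only on the pair, with the
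following properties. If
$h_\varepsilon=\phi_\sigma\exp\{\varepsilon\cos nx+O(\varepsilon^2)\}$, where
the exponent is periodic in $x$ and smooth in $(\varepsilon,x)$, then
\begin{equation}\label{eq:linear}
\partial_\varepsilon\delta(\theta,\alpha_z)\big|_{\varepsilon=0}
=C(z)\,n^{-l}N(n\lambda,z)\sin(n\sigma^2\theta).
\end{equation}
Here $C$ is smooth, nowhere zero and independent of $n$. As $\nu\to\infty$,
\begin{equation}\label{eq:N}
N(\nu,z)=s(\nu)-\frac{c(z)s'(\nu)}\nu+O(\nu^{-2}),
\end{equation}
locally uniformly in $z$, and the $z$-derivative of the remainder is also
$O(\nu^{-2})$.
\end{lemma}

We next choose a coordinate in which the acceptance intervals have constant
length. Fix $\lambda,z_*>0$ and an integer $n_0\ge1$. Let $H^r$ be the Sobolev
space of real $2\pi/n_0$-periodic functions, and let $\cX$ consist of the even
functions of mean zero in $H^3\subset C^2$. For small $v,w\in\cX$ and $z$ near
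$z_*$ define
\begin{equation}\label{eq:ansatz}
y=c_0e^{-v},\qquad\xi(t)=\int_0^te^wy,\qquad
h(\xi(t))=\frac{\phi_\sigma(\xi(t))}{y(t)},
\end{equation}
where the constant $c_0>0$ makes $\xi(t)-t$ periodic. Then $h/\phi_\sigma$ is
even, periodic and $C^2$-close to one. It is constant if and only if $v=0$.

Write $G_\pm(t)=G(t\pm\lambda)$ for $G=\xi,w,y$, and put $a(t)=\xi_-(t)$ and
$b(t)=\xi_+(t)$. Call a function of $t$ \emph{regular} if it depends on
$(v,w,z)$ as a $C^\infty$ map into $H^4$ near $(0,0,z_*)$. A regular function
thus has one more derivative than $v$ and $w$.

\begin{lemma}\label{lem:regular}
For $i\in\{\ET,\UM\}$ there is an odd regular function $\eta$, equal to zero
when $v=w=0$, such that $\theta(t)=\{t+\eta(t)\}/\sigma^2$ satisfies
$\delta_i(\theta(t),a(t),b(t))=0$. At the null $\theta(t)$ the following are
regular: $m-a$, $b-m$, $A$, $B$, the positive functions $f(a)y_-$ and
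$f(b)y_+$, and the integrals of $(x-m)^nf$, $n\ge0$, over $(-\infty,a)$,
$(a,b)$ and $(b,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Fix $0<z_1<z_0<z_2$. We find an example whose level lies between
$\alpha_{z_2}$ and $\alpha_{z_1}$.

\smallskip
\emph{Stage 1: choice of $\lambda$, $z_*$ and $n_0$.}
Let $\nu_0$ be a large zero of $s$ and $\nu=\nu_0+c(z_0)/\nu_0$. By
\eqref{eq:N},
\[
\nu N(\nu,z)=s'(\nu_0)\{c(z_0)-c(z)\}+O(1/\nu_0),
\]
which has opposite signs at $z_1$ and $z_2$. The numbers whose continued
fraction ends in $1,1,1,\dots$ are dense. Choose $\lambda$ so that
$\lambda/\pi$ is such a number, and so close to $\nu$ that the sign change
persists. Then $N(\lambda,z_*)=0$ for some $z_*\in(z_1,z_2)$.

For these numbers it is classical that
$\liminf_nn\,\mathrm{dist}(n\lambda/\pi,\mathbb Z)=1/\sqrt5$. Using also
$|\cos x|\ge\frac12|\sin2x|$, we get
\begin{equation}\label{eq:dioph}
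\liminf_nn|\sin n\lambda|>\tfrac15,\qquad\liminf_nn|\cos n\lambda|>\tfrac15.
\end{equation}
If $\nu_0$ was taken large enough, \eqref{eq:N} and \eqref{eq:dioph} give
\begin{equation}\label{eq:elliptic}
\tfrac12\le N(n\lambda,z_*)/s(n\lambda)\le\tfrac32
\qquad\text{for all large }n.
\end{equation}
Let $n_0$ be the largest $n$ with $N(n\lambda,z_*)=0$. By \eqref{eq:N},
$s(n_0\lambda)=O(1/\lambda)$, so $|s'(n_0\lambda)|$ is close to one. Since
$c'>0$, the differentiated form of \eqref{eq:N} gives, again for large $\nu_0$,
\begin{equation}\label{eq:transversal}
\partial_zN(n_0\lambda,z_*)\ne0.
\end{equation}

Define $\Delta_\pm G(t)=G(t+\lambda)\pm G(t-\lambda)$. These operators
multiply $e^{\mathrm int}$ by $2\cos n\lambda$ and $2\mathrm i\sin n\lambda$.
Let $\Delta_\pm^{-1}$ discard the mean and invert the other Fourier modes. By
\eqref{eq:dioph}, both are bounded from $H^{r+1}$ to $H^r$.

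\smallskip
\emph{Stage 2: making the level constant.}
By Lemma~\ref{lem:regular}, $(a(t),b(t))=I_i(\theta(t),\alpha(t))$ for a
regular function $\alpha(t)$. By Lemma~\ref{lem:ends}, $Q_\pm$ are regular and
positive. With a dot for $d/dt$, put
\[
\cE_1=\log\frac{\dot b}{b_\theta}-\log\frac{\dot a}{a_\theta}
=\Delta_-w+\rho,\qquad\rho=\log\frac{f(b)y_+Q_-}{f(a)y_-Q_+}.
\]
Since $\dot a=a_\theta\dot\theta+a_\alpha\dot\alpha$, and likewise for $b$,
the equation $\cE_1=0$ is equivalent to
$(a_\alpha/a_\theta-b_\alpha/b_\theta)\dot\alpha=0$, that is, to
$\dot\alpha=0$.

The function $\rho$ is regular. It is odd because $h$ is even and
$t\mapsto-t$ interchanges the two tails. When $v=0$ the family is Gaussian and
$\cE_1=\Delta_-w$. Therefore $\Delta_-^{-1}\cE_1=w+\Delta_-^{-1}\rho$ is a
smooth map into $\cX$ that equals $w$ when $v=0$. The implicit function
theorem gives a smooth solution $w=w[v,z]$ of $\cE_1=0$, with $w[0,z]=0$.

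\smallskip
\emph{Stage 3: the coincidence equation.}
Put $\cE_2(t)=(\partial_\theta^l\delta)(\theta(t),\alpha(t))$. For $l=0,1,2$,
respectively, $\cE_2$ equals
\[
\frac1{f(b)}-\frac1{f(a)},\qquad
\frac{BQ_+}{f(b)}+\frac{AQ_-}{f(a)}-L,\qquad
\frac{Q_+^2}{f(b)}-\frac{Q_-^2}{f(a)}+\text{a regular function}.
\]
To see the last formula, differentiate
\[
\partial_\theta\delta=(b-m)Q_++(m-a)Q_-+\int_a^b\{(x-m)^2-V(m)\}f\,dx.
\]
The $\theta$-derivative of a partial moment is regular, because its boundary
terms contain $a_\theta,b_\theta$ only through $Q_\mp$. The only other terms
that need not be regular are $b_\theta Q_+-a_\theta Q_-$. In all cases,
therefore,
\[
\cE_2=R_+y_++\varsigma R_-y_-+R_0,
\]
where $R_0,R_\pm$ are regular, $R_\pm>0$ and $R_+(-t)=R_-(t)$. The function
$\delta$ is odd and periodic in $\theta$. So $\cE_2$ is odd if $\varsigma=-$
and even if $\varsigma=+$.

Let $\chi=\Delta_-^{-1}\log(R_+/R_-)\in H^3$ and
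\[
\Pi(t)=\frac{e^{\chi(t+\lambda)}}{R_+(t)}=\frac{e^{\chi(t-\lambda)}}{R_-(t)}.
\]
Both $\chi$ and $\Pi$ are even. With $w=w[v,z]$, define
\begin{equation}\label{eq:H}
\cH(v,z)=\Delta_\varsigma^{-1}(\Pi\dot\cE_2)
=e^\chi\dot y+\Delta_\varsigma^{-1}
\bigl\{\Pi(\dot R_+y_++\varsigma\dot R_-y_-+\dot R_0)\bigr\}.
\end{equation}
The expression in braces is a smooth map into $H^3$. Hence $\cH$ is a smooth
map into the space $\cY$ of odd functions in $H^2$. This is the point at which
the loss of a derivative is avoided.

Suppose that $\cH(v,z)=0$. Then $\Pi\dot\cE_2$ is constant. The constant is
zero, because $\Pi>0$ and $\dot\cE_2$ has mean zero. By Stage~2, $\alpha(t)$
is a constant $\alpha$, and $\theta(t)$ takes every real value. So
$\partial_\theta^l\delta(\,\cdot\,,\alpha)$ is constant. Being an odd periodic
polynomial, $\delta(\,\cdot\,,\alpha)$ is zero. Thus (ii) holds.

\smallskip
\emph{Stage 4: bifurcation.}
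When $v=0$ we have $\cE_2=0$ for every $w$. So $\cH(0,z)=0$, and in computing
$D_v\cH(0,z)$ we may take $w=0$ and replace $\Pi$ by its constant value at
$v=w=0$. Formula \eqref{eq:linear} gives
\[
D_v\cH(0,z)\cos nt=\widetilde C(z)\,n\,\frac{N(n\lambda,z)}{s(n\lambda)}\sin nt,
\qquad n=n_0,2n_0,\dots,
\]
with $\widetilde C$ smooth and nowhere zero. By \eqref{eq:elliptic} and the
choice of $n_0$, the kernel at $z_*$ is spanned by $\cos n_0t$, and the range
is the orthogonal complement of $\sin n_0t$ in $\cY$. The remaining hypothesis
of the bifurcation theorem is \eqref{eq:transversal}. We obtain zeros $(v,z)$
of $\cH$ with $v\ne0$ that tend to $(0,z_*)$. Their levels tend to
$\alpha_{z_*}$, and (i) holds once $v$ is small.
\end{proof}

\subsection{Sharpness of the local theorem}

\begin{proposition}\label{prop:sharp}
Each of the following occurs in some non-Gaussian NEF with $S=\R$ that
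satisfies Assumptions~\ref{ass:main} and~\ref{ass:mode}.
\begin{enumerate}[label=(\roman*)]
\item All four $p$-values are identical at infinitely many nulls.
\item For every $\theta$, the set $\cC_{\ET,\DE}(\theta)$ contains an interval.
\item For every $\theta$ in an open interval, $\cC_{\DE,\LR}(\theta)$ contains
an interval.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $h=\phi e^v$ with $v$ nonconstant and small in $C^2$. For (i), let
$v=\varepsilon\cos x$. Then $P_\theta$ is symmetric for
$\theta\in\pi\mathbb Z$. For (ii), let $v$ have compact support. For large $t$
the interval $(\theta-t,\theta+t)$ has equal tails and equal densities at its
ends.

For (iii), let $v\in\cX$, and take $\sigma=1$ and $w=v$ in \eqref{eq:ansatz},
so that $\xi(t)=t$. The proof of Lemma~\ref{lem:regular} shows that
\[
u(x)=v(x)+\log\phi(x-\psi(x))-\log(\phi*e^v)(\psi(x))
\]
depends smoothly on $v$ in $H^3$. Its derivative at $v=0$ is
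$v\mapsto v-\phi*v$, which is invertible on $\cX$. So every small element of
$\cX$ occurs as $u$, up to an additive constant. Choose a nonzero one that is
constant on an open interval. If $m$ lies in that interval, all sufficiently
short LR intervals satisfy $f(a)=f(b)$, by \eqref{eq:envelope}.
\end{proof}

\section{Discussion}

The table records what each kind of agreement implies. A dash means that other
families occur.

\begin{center}
\small
\begin{tabular}{lccc}
\toprule
&positive probability,&accumulating levels,&one level,\\
tests&uncountably many nulls&all nulls&all nulls\\
\midrule
ET--UMPU&Gaussian&Gaussian&--\\
ET--LR&Gaussian&Gaussian&--\\
UMPU--density&Gaussian&Gaussian&--\\
UMPU--LR&families of \cite{BBL}&families of \cite{BBL}&--\\
ET--density&--&Gaussian&--\\
density--LR&--&Gaussian&not settled\\
UMPU--density--LR&Gaussian&Gaussian&Gaussian\\
\bottomrule
\end{tabular}
\end{center}

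The discrepancies computed for two particular families in \cite[Section~5]{BH}
thus reflect a general rule. For the first four pairs, outside the listed
families and a countable set of nulls, the two $p$-values differ with
probability one. Nevertheless, two of the methods can give the same confidence
set of one fixed coverage for every observation in a non-Gaussian family.

Several questions are left open. We do not know whether density--LR agreement
at one level forces the Gaussian family, or whether Theorem~\ref{thm:three}
holds for the other three triples of tests. Theorem~\ref{thm:examples}
produces a dense set of levels and does not reach a prescribed one, such as
$0.05$. Finally, there is a gap between one level and an accumulating
sequence, and it would be interesting to know whether two levels suffice.

\appendix

\section{Bounded and periodic envelopes}

\begin{lemma}\label{lem:bounded}
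If $g$ is bounded above and away from zero on $S$, then $S=\R$ and $V$ is
bounded above and away from zero. In particular, there are $c_1,c_2>0$ with
\begin{equation}\label{eq:quadratic}
c_1(x-m)^2\le D(x,m)\le c_2(x-m)^2,\qquad x,m\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Since $f_\theta\le\sup g$, the variance is at least $1/\{12(\sup g)^2\}$. So
$(k^*)''$ is bounded, $k^*$ cannot tend to infinity at a finite point, and
$S=\R$. By \eqref{eq:envelope}, the interval $\{D_\theta\le1\}$ has length at
most $R=e/\inf g$. By convexity, $D_\theta(x)\ge|x-m|/R$ when $|x-m|\ge R$.
Hence $V(m)\le(\sup g)\int(x-m)^2e^{-D_\theta}dx$ is bounded.
\end{proof}

\begin{proposition}\label{prop:periodic}
If $S=\R$ and $g$ has period $L$, then $U(x)=k^*(x+L)-k^*(x)$ is affine.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bounded}, $U'(x)=\psi(x+L)-\psi(x)$ is bounded. Define
\begin{gather*}
q(m,x)=g(x)\int_0^1\exp\{-(1-t)D(x,m)-tD(x+L,m+L)\}\,dt,\\
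\cL G(m)=\int_\R\{G(x)-G(m)-G'(m)(x-m)\}\,q(m,x)\,dx.
\end{gather*}
For $G=U$ the expression in braces is $D(x+L,m+L)-D(x,m)$. By
\eqref{eq:envelope} and the periodicity of $g$,
\[
\cL U(m)=\int_\R g(x)\{e^{-D(x,m)}-e^{-D(x+L,m+L)}\}\,dx=1-1=0.
\]
If $G$ has a global maximum at $m$, then $\cL G(m)\le0$, with equality only
for constant $G$.

We use two barriers, of the kind familiar from recurrence criteria for random
walks \cite{La}. Let $\beta_1$ be a $C^2$ function equal to $|x|-1/|x|$ for
$|x|\ge1$, and let $\beta_2(x)=\log(1+x^2)$. There is an $R$ such that, for
$\beta=\beta_1,\beta_2$ and all $x_0$,
\begin{equation}\label{eq:barrier}
\cL[\beta(\cdot-x_0)](m)<0\qquad\text{if }d:=|m-x_0|\ge R.
\end{equation}
Indeed, \eqref{eq:quadratic} gives Gaussian upper and lower bounds for
$q(m,x)$ in $x-m$, uniformly in $m$. Also $\beta''$ is bounded, and
$\beta''(x)\le-|x|^{-3}$ for large $|x|$. So the range $|x-m|\le d/2$
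contributes at most $-cd^{-3}$ and the rest contributes $O(e^{-cd^2})$, for
some $c>0$.

Let $\ell_n$ be the affine function equal to $U$ at $\pm n$, and fix
$M>\sup|U'|$. Consider
\[
G_n(x)=\pm\{U(x)-\ell_n(x)\}-M\{\beta_1(x-n)+\beta_1(x+n)-2n\}.
\]
The last bracket is $2\,\mathrm{dist}(x,[-n,n])+O(1)$, uniformly in $n$. So
$G_n$ tends to $-\infty$ at infinity and attains its maximum. By
\eqref{eq:barrier} it does so within $R$ of $n$ or $-n$, where
$|U-\ell_n|\le2MR$. It follows that $|U-\ell_n|\le C$ on $[-n,n]$, with $C$
independent of $n$. A subsequence of $\ell_n$ converges to an affine function
$\ell$, and $U-\ell$ is bounded.

By \eqref{eq:barrier} again, $U-\ell-\varepsilon\beta_2$ attains its maximum
in $[-R,R]$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows
that $U-\ell$ has a global maximum. Since $\cL(U-\ell)=0$, it is constant.
\end{proof}

\section{Calculations for the single-level examples}\label{app:calc}

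\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
At $\varepsilon=0$ the two intervals coincide and
$\partial_a\delta_j=\partial_b\delta_j>0$. To first order, $\delta$ is
therefore a positive multiple of the difference of their midpoints. The factor
depends only on $z$ and $\lambda$.

Put $\tau=\sigma^2\theta$, $\nu=n\lambda$ and $\omega=n\sigma=\nu/z$. After
standardizing the null law, the perturbation is
$\cos n\tau\cos\omega x-\sin n\tau\sin\omega x$. The even term does not move
the midpoints. It remains to consider the null density
$\phi(x)\{1+\varepsilon\sin\omega x\}$, for which we write the midpoint of
test $i$ as $\varepsilon d_i+O(\varepsilon^2)$. With $E=e^{-\omega^2/2}$, to
first order the mean is $\varepsilon\omega E$ and
$k^*(x)=x^2/2-\varepsilon E\sin\omega x$. Linearizing $\delta_i=0$ at the
interval $(-z,z)$ gives
\begin{align*}
d_{\DE}&=\frac{\sin\nu}z,&
d_{\ET}&=\frac1{\phi(z)}\int_z^\infty\phi(x)\sin\omega x\,dx,\\
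d_{\LR}&=\frac{E\sin\nu}z,&
d_{\UM}&=\frac1{z\phi(z)}\Bigl\{\int_z^\infty x\phi(x)\sin\omega x\,dx
-\frac{\alpha_z}2\omega E\Bigr\}.
\end{align*}
Substitute $x=zr$ and integrate by parts:
\begin{align*}
\frac{d_{\ET}}z&=\frac{\cos\nu}\nu+\frac{z^2\sin\nu}{\nu^2}
-\frac{(z^4-z^2)\cos\nu}{\nu^3}+O(\nu^{-4}),\\
\frac{d_{\UM}}z&=\frac{\cos\nu}\nu+\frac{(z^2-1)\sin\nu}{\nu^2}
-\frac{(z^4-3z^2)\cos\nu}{\nu^3}+O(\nu^{-4}).
\end{align*}
After the substitution the oscillating factor is $\sin\nu r$, which does not
involve $z$. So the remainders keep their order when differentiated in $z$ at
fixed $\nu$. Terms containing $E$, and their $z$-derivatives, decay faster
than any power of $\nu$. For $l=0,1,2$, respectively, take
\[
N=z(d_{\DE}-d_i),\qquad N=\frac\nu z(d_i-d_{\LR}),\qquad
N=\frac{\nu^2}z(d_{\ET}-d_{\UM}).
\]
Then \eqref{eq:linear} and \eqref{eq:N} hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
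The function $\xi(t)-t$ is regular, since its derivative is $e^wy-1$. For the
moment let $\eta\in H^4$ be a free variable, and put $\tau=t+\eta(t)$ and
$\theta=\tau/\sigma^2$. By \eqref{eq:ansatz},
\begin{equation}\label{eq:dens-t}
f_\theta(\xi(t'))\,y(t')=\frac{\phi_\sigma(\xi(t')-\tau)}
{\int_\R\phi_\sigma(\xi(r)-\tau)e^{w(r)}\,dr}.
\end{equation}
The partial moments of $x-\tau$ are therefore ratios of sums of the integrals
\[
M_q(t)=\int_\Omega q\bigl(\xi(t+r)-t-\eta(t)\bigr)e^{w(t+r)}\,dr,
\]
where $q$ is a polynomial times $\phi_\sigma$ and $\Omega$ is
$(-\infty,-\lambda)$, $(-\lambda,\lambda)$ or $(\lambda,\infty)$.

The space $H^3$ is a Banach algebra on which translations act isometrically,
and the argument of $q$ is $r$ plus a bounded element of $H^3$. As $q$ is
entire with Gaussian decay in horizontal strips, the integrand and each of its
derivatives in $(v,w,z,\eta)$ have norm $O(e^{-cr^2})$. So $M_q$ is a smooth
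map into $H^3$. Moreover,
\[
\dot M_q=\Bigl[q\bigl(\xi(t+r)-t-\eta(t)\bigr)e^{w(t+r)}\Bigr]_{\partial\Omega}
-(1+\dot\eta)M_{q'}
\]
is a smooth map into $H^3$. Hence $M_q$ is a smooth map into $H^4$.

It follows that $\delta_i(\theta,a(t),b(t))$ is a smooth map of $(v,w,z,\eta)$
into $H^4$. It vanishes at $v=w=\eta=0$. Its derivative in $\eta$ there is
multiplication by $-2\phi_\sigma(\lambda)$ for ET and by
$-2\lambda\phi_\sigma(\lambda)$ for UMPU. The implicit function theorem gives
$\eta$, which is odd by uniqueness and reflection. The same argument applies
to the equation $k'(\theta)-\xi(t)=0$, whose derivative in $\eta$ is the
identity. So $\sigma^2\psi(\xi(t))-t$ is regular, and hence so are $A$ and
$B$. The other assertions follow from \eqref{eq:dens-t} and the regularity of
the $M_q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBL} S. K. Bar-Lev, D. Bshouty and G. Letac, Normal, gamma and
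inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests
coincide, \emph{Ann. Statist.} \textbf{30} (2002), 1524--1534.

\bibitem{BH} S. K. Bar-Lev and L. Hoessly, Exact two-sided p-values in natural
exponential families: coincidence, non-uniqueness, and sample-size stability,
arXiv:2608.28221, 2026.

\bibitem{BN} O. E. Barndorff-Nielsen, Normal inverse Gaussian distributions
and stochastic volatility modelling, \emph{Scand. J. Statist.} \textbf{24}
(1997), 1--13.

\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, Bifurcation from simple
eigenvalues, \emph{J. Funct. Anal.} \textbf{8} (1971), 321--340.

\bibitem{GP} J. D. Gibbons and J. W. Pratt, P-values: interpretation and
methodology, \emph{Amer. Statist.} \textbf{29} (1975), 20--25.

\bibitem{He} M. R. Herman, \emph{Sur les courbes invariantes par les
diff\'eomorphismes de l'anneau}, vol.~2, Ast\'erisque \textbf{144}, 1986.

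\bibitem{Ku} E. Kulinskaya, On two-sided p-values for non-symmetric
distributions, arXiv:0810.2124, 2008.

\bibitem{La} J. Lamperti, Criteria for the recurrence or transience of
stochastic process.~I, \emph{J. Math. Anal. Appl.} \textbf{1} (1960),
314--330.

\bibitem{LR} E. L. Lehmann and J. P. Romano, \emph{Testing Statistical
Hypotheses}, 4th ed., Springer, Cham, 2022.

\bibitem{LMP} G. Letac, L. Mattner and M. Piccioni, The median of an
exponential family and the normal law, \emph{Statist. Probab. Lett.}
\textbf{133} (2018), 38--41.

\bibitem{PKL} M. Piccioni, B. Ko\l odziejek and G. Letac, Location and scale
behaviour of the quantiles of a natural exponential family, \emph{ESAIM
Probab. Stat.} \textbf{24} (2020), 244--251.

\end{thebibliography}
\end{document}
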